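# Half the Batch: Interview Impressions and Reported Ranks in Large Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** About half of the doctors placed by the NRMP get the program they ranked first, although doctors largely agree about which programs are best. We show how this number can arise. We take a model in which a stable interview schedule precedes the match, and let interviews convey an arbitrarily small amount of information: logit fit shocks for doctors, and bounded impressions for hospitals. Prior utilities are continuous functions of bounded traits and shocks, with a continuously distributed quality on each side. Interview capacities grow with the market at any sublinear rate, and each position has at least as many interview slots as each doctor. We prove that the distribution of reported ranks has a limit that does not depend on prior preferences or on market imbalance. With one position per hospital, the limiting first-choice share is zero if impressions are independent across hospitals, positive if they have any common component, and never above one half. If impressions are fully common, a fraction $1/(r(r+1))$ of matched doctors get their $r$-th choice.

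**Key words:** NRMP, Deferred acceptance, Interviews, Rank distributions

**JEL:** C78, D47, J44

## 1 Introduction

Every year the National Resident Matching Program (NRMP) reports how far down their lists doctors were placed. For two decades, roughly one half of matched doctors have received their first choice, and in recent years roughly three quarters have received one of their first three. The first figure is about the same for US graduates and for independent applicants, whose prospects are otherwise very different.

Echenique, González, Wilson and Yariv (2022), henceforth EGWY, observed that these figures are hard to reconcile with agreement among doctors about program quality. They proposed that interviews are responsible. Doctors rank only the programs that interviewed them, so a high reported rank need not be a high true rank. EGWY model the interview schedule as a stable many-to-many matching with $k$ interviews per doctor. Their simulations, with $k=5$, come close to the data.

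Their theory leaves the number itself unexplained. Its large-market argument uses only the fact that a reported rank is at most $k$, which says nothing about the frequency of rank one. Short lists are not enough: in a balanced market with independent preferences and lists of moderate length $k$, the typical rank is about $\sqrt{k}$ (Kanoria, Min and Qian, 2020). Why should the first-choice share stay large as lists grow, and why should it be one half?

We add one ingredient: participants learn something at their interviews. Each doctor forms a view of how well each program suits her. Each hospital forms an impression of each doctor, part of which may be shared by everyone who meets her. The weight on this information can be arbitrarily small.

Our first result is that a stable schedule leaves almost every agent almost indifferent among almost all of her interviews. It requires continuous, bounded preferences and a continuously distributed quality on each side. It allows geography, other horizontal traits, nonseparable utilities and unequal numbers on the two sides. Hence whatever is learned at the interviews, however little, determines the submitted lists.

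Our main result derives the limiting distribution of reported ranks. We assume logit fit shocks, bounded impressions, and capacities that grow at any sublinear rate, with at least as many slots per position as per doctor. The limit is the same for all prior preferences, all stable schedules and all stable final matchings. With one position per hospital, as in EGWY, and common impressions, it is
$$\tfrac12,\ \tfrac16,\ \tfrac1{12},\ \tfrac1{20},\ \dots$$
So half of the matched doctors get their first choice and three quarters get one of their first three, even if each of $n$ doctors ranks $n^{0.99}$ programs. Any common component in impressions gives a positive first-choice share and a small core. Without one, the share vanishes.

Our limit equations are familiar from markets with ex ante identical schools. Knuth (1996) derived the rank distribution under a common priority order and uniformly random preferences. Ashlagi, Nikzad and Romm (2019) and Arnosti (2023) show that common lotteries produce more top choices than independent ones. System (1) below is an instance of the continuum model of Arnosti (2022), with unbounded lists. Our contribution is to prove that interviews reduce a market with very different hospitals to this benchmark.

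Our indifference result is related to Lee (2017), who shows that agents in large one-to-one markets obtain nearly the same utility in all stable matchings. Its proof uses limit distributions in the manner of Greinecker and Kah (2021). Information revealed at interviews appears in Lee and Schwarz (2017), Allman and Ashlagi (2023), and Allman, Ashlagi, Saberi and Yu (2025), who study match rates, welfare and stability. The last paper also uses message passing on trees, as we do. Manjunath and Morrill (2023) study unequal interview capacities.

The results strengthen EGWY's warning about reported preferences. Under our assumptions, the limiting rank distribution carries no information about preferences before the interviews.

## 2 Setting Up the Puzzle

EGWY consider utilities
$$u_d(h)=\lambda^D c_h+(1-\lambda^D)\eta_{d,h},\qquad u_h(d)=\lambda^H c_d+(1-\lambda^H)\eta_{h,d},$$
where the $c$ terms are common and the $\eta$ terms are idiosyncratic. They seek to explain a first-choice share near one half, together with the small core found by Roth and Peranson (1999). Without interviews, their simulations deliver both only when $\lambda^H$ is near one and $\lambda^D$ is near zero. Surveys of doctors reject the second condition.

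A little extra noise does not help by itself. Suppose that $\lambda^D>0$ and that all terms are independent and continuously distributed on $[0,1]$. Add a Gumbel shock of scale $\sigma$ to each $u_d(h)$. In a large market, the quality of a doctor's favorite hospital then has density proportional to $e^{\lambda^D c/\sigma}$ relative to the distribution of qualities. For small $\sigma$, nearly all favorites lie in a small set of hospitals, and no matching can give many doctors their favorite.

We show that the same noise has a very different effect when it arrives after interviews have been allocated.

## 3 Theory

### 3.1 Basic Definitions

There are $n$ doctors and $m$ hospitals, and $m/n$ has a positive finite limit. Each hospital has $q$ positions, where $q$ is fixed, and has responsive preferences. All partners are acceptable.

Each agent has a *trait* $x=(c,b)\in[0,1]\times B$, where $B$ is a compact metric space. We call $c$ the agent's *quality*. The coordinate $b$ collects everything else, such as location. The empirical distributions of traits on the two sides converge weakly to $\nu_D$ and $\nu_H$. Each pair has a shock $\eta_{dh}$, drawn independently from a fixed distribution whose support is a compact metric space $\Omega$. The shock may be a vector, or a constant. *Prior utilities* are
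$$u_d(h)=U_D(x_d,x_h,\eta_{dh}),\qquad u_h(d)=U_H(x_d,x_h,\eta_{dh}).$$

**Assumption 1.** The functions $U_D$ and $U_H$ are continuous, with values normalized to lie in $[0,1]$. The function $U_D$ is strictly increasing in the hospital's quality, and $U_H$ is strictly increasing in the doctor's quality. Under $\nu_D$ and $\nu_H$, the distribution of $c$ given $b$ is almost surely atomless.

The large-market model of EGWY satisfies Assumption 1 for all $\lambda^D,\lambda^H>0$.

### 3.2 Interview Schedules

An *interview schedule* is a set $G$ of doctor–hospital pairs in which each doctor appears at most $k$ times and each hospital at most $k'$ times. The capacities may depend on $n$. An agent at capacity is *full*. The *cutoff* $t_a$ of a full agent $a$ is her lowest prior utility from an interview. For other agents we set $t_a=-1$. The schedule is *stable* if no pair outside $G$ has both $u_d(h)>t_d$ and $u_h(d)>t_h$. Deferred acceptance produces one such schedule.

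The timing is as follows. First, a stable schedule is selected, by any rule. Second, the interviews take place, and utilities become
$$u_d(h)+\sigma\zeta_{dh},\qquad u_h(d)+\sigma\big(\rho s_d+(1-\rho)\xi_{hd}\big).$$
Third, agents rank their interview partners by these utilities, and the clearinghouse selects a matching that is stable for the submitted lists. A doctor's *reported rank* is the position of her partner on her list.

**Assumption 2.** The parameters $\sigma>0$ and $\rho\in[0,1]$ are fixed. The variables $\zeta_{dh}$, $s_d$ and $\xi_{hd}$ are independent of one another, of prior utilities and of the schedule. The *fit shocks* $\zeta_{dh}$ are standard Gumbel. The *signals* $s_d$ share one density on $[0,1]$, and the $\xi_{hd}$ share another. Both densities are bounded above and away from zero.

Thus $\rho$ measures how much hospitals agree about what they saw. The model of EGWY has $q=1$ and $\sigma=0$.

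### 3.3 Interviews need not spread first choices

Limiting the number of interviews does not by itself explain the data. Let $m=n$, $q=1$ and $k=k'\to\infty$, with $k$ dividing $n$. Let $u_d(h)=c_h$, with qualities evenly spaced in $[0,1]$. Suppose that hospitals are initially indifferent among doctors, which violates Assumption 1.

Every schedule in which all agents are full is then stable. Divide the hospitals into $k$ equal tiers by quality, and give each doctor one interview in each tier. In the limit, a doctor's first choice has quality below $1-\sqrt\sigma$ with probability at most $e^{-1/\sqrt\sigma}$. So the fraction of doctors who get their first choice is asymptotically at most $\sqrt\sigma+e^{-1/\sqrt\sigma}$.

In this example each doctor visits hospitals that she values very differently. Competition among doctors of different qualities rules that out.

### 3.4 Interviews with Common Preference Components

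Proposition 1 describes stable schedules. Proposition 2 gives the limiting distribution of reported ranks, and Proposition 3 evaluates the first-choice share. The proofs appear in the Appendix.

#### Indifference

**Proposition 1.** *Suppose that Assumption 1 holds and $k,k'=o(n)$. There is a sequence $\varepsilon_n\to0$ such that, with probability tending to one, every stable schedule has the following property. There is a set $Z$ of at most $\varepsilon_n n$ agents such that every interview $(d,h)$ with $d,h\notin Z$ satisfies*
$$u_d(h)\le t_d+\varepsilon_n\quad\text{and}\quad u_h(d)\le t_h+\varepsilon_n .$$

The intuition is as follows. A typical doctor has many rivals with the same horizontal traits, a similar cutoff and slightly higher quality. Suppose that one of her interviews were well above her cutoff. Her rivals would want interviews of that kind, and the hospitals offering them would prefer the rivals. There are too few slots to accommodate all such pairs, so one of them would block.

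#### Large Markets

Suppose that $k'/k\to\kappa\in[q,\infty)$. The case $q=1$ and $k=k'$ has $\kappa=1$. Let $S$ and $\xi$ be independent copies of $s_d$ and $\xi_{hd}$, and let $Y=\rho S+(1-\rho)\xi$. Define $s_0\in[0,1)$ by $\kappa\Pr(S>s_0)=q$. Let $V(\lambda)$ be the probability that a Poisson variable with mean $\lambda$ is less than $q$, with $V(\infty)=0$. Consider the system
$$a(s)=E[T(Y)\mid S=s],\qquad T(y)=V(\Lambda(y)),\qquad \Lambda(y)=\kappa E\!\left[\frac{\mathbf 1\{Y>y\}}{a(S)}\right],\tag{1}$$
where $1/0=\infty$ and $0/0=0$.

Here $a(s)$ is the chance that a listed hospital is available to a doctor with signal $s$. She therefore makes $1/a(s)$ proposals on average, and $\Lambda(y)$ is the mean number of proposals with impression above $y$ that a hospital receives. The system defines an order-preserving map on functions $a:[0,1]\to[0,1]$. From now on $(a,T,\Lambda)$ denotes the solution with the largest $a$. For $\rho>0$, put
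$$p_r=E\big[a(S)(1-a(S))^{r-1}\mid S>s_0\big].$$

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold with $\rho>0$, and that $k\to\infty$, $k=o(n)$ and $k'/k\to\kappa\in[q,\infty)$. Then $\sum_r p_r=1$. For every $r\ge1$ and $\varepsilon>0$, the following hold with probability tending to one.*

1. *In every matching that is stable for the submitted lists, the fraction of matched doctors with reported rank $r$ is within $\varepsilon$ of $p_r$.*
2. *All but $\varepsilon n$ doctors have the same outcome in all such matchings.*

*Part 1 also holds among the matched members of any group that is specified before the interviews take place and contains at least $\varepsilon n$ full doctors.*

The limit does not involve $U_D$, $U_H$, the distributions of traits and prior shocks, or $\sigma$. Nor does it involve $m/n$, although imbalance has large effects in markets without interviews (Ashlagi, Kanoria and Leshno, 2017).

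The idea is that the top of each doctor's list is close to a uniform sample from her interviews. These samples form a sparse graph that is locally a random tree, whatever the schedule looks like. Running deferred acceptance on the tree bounds each doctor's prospects from above. The lower bound is harder, because almost no vacancies remain and a few doctors far down their lists could start long rejection chains. We therefore give hospitals an artificial minimum standard, which creates vacancies. We solve that market, and show that the effect of the standard disappears as it is lowered.

#### First Choices

Let
$$\bar p_q=1-\binom{2q}{q}4^{-q},\qquad\text{so that }\bar p_1=\tfrac12 .$$

**Proposition 3.** *Maintain the hypotheses of Proposition 2, but allow any $\rho\in[0,1]$.*

1. *If $\rho=1$, then $p_1=\bar p_q$. If also $q=1$, then $p_r=1/(r(r+1))$ for all $r$.*
2. *If $0<\rho<1$, then $0<p_1<\bar p_q$. Moreover, $p_1\to\bar p_q$ as $\rho\to1$.*
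3. *If $\rho=0$, then for every $r$ the fraction of matched doctors with reported rank at most $r$ tends to zero in probability, uniformly over stable matchings.*

To see where one half comes from, take $q=\rho=1$. Doctors in effect choose in order of their signals. When a fraction $t$ of the positions is gone, the next doctor finds her first choice free with probability $1-t$. The average over $t$ is one half. The argument needs first choices to be spread evenly over hospitals, which is what Proposition 1 delivers.

## 4 Comparison with the Data

The table compares the limit for $q=\rho=1$ with the NRMP figures quoted by EGWY. The first two rows refer to US MD seniors in 2016–20, of whom 5.4% were unmatched. The last row is from Roth and Peranson (1999).

| | NRMP | Limit, among matched doctors |
|---|---|---|
| First-ranked program | 48.1% | 50% |
| Top-three program | 73.2% | 75% |
| Same partner under either proposing side | 99.9% | 100% |

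The last clause of Proposition 2 also fits the evidence on independent applicants. Groups may differ greatly in how many of their members obtain interviews, and still have the same rank distribution among those who match.

This comparison is not a test. Actual programs have several positions, and the ceiling $\bar p_q$ rises with $q$: it is $0.625$ for $q=2$ and about $0.75$ for $q=5$. For such programs, a share of one half would indicate partial agreement among hospitals. Our results are also asymptotic, and give no rate of convergence. They do not cover $\sigma=0$, unbounded prior shocks, common news about hospitals, or the strategic choice of interviews.

## 5 Conclusion

A stable interview schedule sorts participants so thoroughly that their prior preferences barely distinguish among the partners they meet. In large markets satisfying our assumptions, reported ranks are then governed by capacities and by what is learned at the interviews. A high first-choice share is compatible with strong agreement among doctors and with long lists. In this model it is evidence that hospitals agree about the candidates they interviewed.

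## Appendix A. Proof of Proposition 1

Fix a nonempty open set $O\subseteq\Omega$ and $\delta>0$. Consider the event that, between every $\delta n$ doctors and every $\delta n$ hospitals, more than $kn$ pairs have $\eta_{dh}\in O$. Since $k=o(n)$, Hoeffding's inequality and a union bound over $2^{n+m}$ pairs of sets show that it fails with probability at most $e^{-c_0n^2}$ for large $n$, where $c_0>0$. By Borel–Cantelli, almost surely it holds for all large $n$, for each rational $\delta$ and each $O$ in a countable base. Fix such a realization.

Fix $\varepsilon>0$. Suppose that for infinitely many $n$ some stable schedule violates the conclusion with $\varepsilon$ in place of $\varepsilon_n$. Along a subsequence, the empirical distributions of $(x_d,t_d)$ and $(x_h,t_h)$ converge weakly to measures $Q_D$ and $Q_H$.

*Step 1.* There are no $(x,t)\in\operatorname{supp}Q_D$, $(x',t')\in\operatorname{supp}Q_H$ and $\eta\in\Omega$ with $U_D(x,x',\eta)>t$ and $U_H(x,x',\eta)>t'$.

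Otherwise both inequalities hold on a product of open neighborhoods. The first two neighborhoods eventually contain at least $\delta n$ agents each, for some $\delta>0$. Then more than $kn$ pairs have $u_d(h)>t_d$ and $u_h(d)>t_h$. There are at most $kn$ interviews, so one of these pairs blocks.

*Step 2.* Call $(c,b,t)$ *contested* if it is a limit of points $(c_i,b,t_i)\in\operatorname{supp}Q_D$ with $c_i>c$. We claim that $Q_D$-almost every point is contested.

Let $Q^b$ be the conditional law of $(c,t)$ given $b$. For almost every $b$, its $c$-marginal is atomless and its support lies in the $b$-section of $\operatorname{supp}Q_D$. Let $I$ be an open interval with rational endpoints. The measure $Q^b(\cdot\times I)$ is atomless, and only countably many points of its support are isolated from the right. So, for almost every $(c,t)$, the set $(c,c+\gamma)\times I$ has positive $Q^b$-measure for every $\gamma>0$ and every such $I$ containing $t$. This proves the claim.

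Let $(x,t)$ be contested and $(x',t')\in\operatorname{supp}Q_H$. If $U_H(x,x',\eta)\ge t'$, then $U_D(x,x',\eta)\le t$. Otherwise, by continuity and strict monotonicity, $(c_i,b,t_i)$ would contradict Step 1 for large $i$. The same statements hold with the sides exchanged.

*Step 3.* Choose compact sets $K_D$ and $K_H$ of contested points, each of measure greater than $1-\gamma$. Consider the triples $((x,t),(x',t'),\eta)$ at which $U_D-t$ and $U_H-t'$ are both nonnegative and one of them is at least $\varepsilon$. They form a compact set, which by Step 2 is disjoint from $K_D\times K_H\times\Omega$. It is therefore disjoint from $N_D\times N_H\times\Omega$ for some open sets $N_D\supseteq K_D$ and $N_H\supseteq K_H$.

Let $Z$ consist of the agents outside these open sets. By weak convergence, eventually $|Z|\le\gamma(n+m)$. For small $\gamma$ this contradicts the choice of the schedules.

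Thus, for each $\varepsilon$, the conclusion holds with probability tending to one. Letting $\varepsilon_n\to0$ slowly enough completes the proof. ∎

## Appendix B. Proof of Proposition 2

System (1) is unaffected by an increasing affine change of $Y$. For $\rho>0$ we therefore take
$$Y=S-\theta(1-\xi),\qquad \theta=(1-\rho)/\rho .$$
Then $Y\le S$, and $\Pr(Y>z\mid S=s)>0$ exactly when $s>z$. Let
$$W(\lambda)=\int_0^\lambda V=E\min\{q,\text{Poisson}(\lambda)\}.$$
This function increases strictly from $0$ to $q$.

### B.1 The limit equations

We introduce a minimum standard $z\in\{-\infty\}\cup(s_0,1)$ and a list length $L\le\infty$. Put $w_L(\alpha)=\sum_{i=1}^L(1-\alpha)^{i-1}$. For a $[0,1]$-valued function $\alpha$ of signals $s>z$, define
$$\Lambda^\alpha(y)=\kappa E\big[\mathbf 1\{S>z\}\,w_L(\alpha(S))\Pr(Y>y\mid S,\,Y>z)\big],$$
$$(\Gamma_L\alpha)(s)=E\big[V(\Lambda^\alpha(Y))\mid S=s,\,Y>z\big].$$
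The map $\Gamma_L$ preserves order and decreases with $L$. By monotone convergence, $\Gamma_L^j1$ decreases to its largest fixed point $\alpha_L$, and $\alpha_L$ decreases to $\alpha_\infty$. Write $\Lambda_L$ for the function associated with $\alpha_L$. For finite $L$ it is continuous, because $Y$ is atomless. Integrating $V(\Lambda_L)$ against $-d\Lambda_L$ gives
$$W(\Lambda_L(z))=\kappa E\big[\mathbf 1\{S>z\}\big(1-(1-\alpha_L(S))^L\big)\big].\tag{2}$$

For $z=-\infty$ we have $\alpha_\infty=a$. For $z>s_0$, define the finite number $\ell(z)$ by $W(\ell(z))=\kappa\Pr(S>z)$. Then (2) gives $\Lambda_L(z)\le\ell(z)$. Put $a_z(s)=\Pr(Y>z\mid S=s)\,\alpha_\infty(s)$ for $s>z$, and $a_z(s)=0$ otherwise. This is the largest solution of (1) when $T(Y)$ is replaced by $T(Y)\mathbf 1\{Y>z\}$. Hence $a_z\le a$, and $a_z$ increases as $z$ falls.

**Lemma 1.** *Let $\rho>0$.*

*(a) $a>0$ on $(s_0,1]$ and $a=0$ on $[0,s_0)$.*

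*(b) $\Lambda(y)\le\ell(y)$ for $y>s_0$, and $\Lambda(y)\to\infty$ as $y\downarrow s_0$. Also $T(Y)=0$ almost surely on $\{Y\le s_0\}$.*

*(c) $a_z\uparrow a$ on $(s_0,1]$ as $z\downarrow s_0$.*

*Proof.* Let $a^-=\lim_{z\downarrow s_0}a_z$. For $y>s_0$, define $\Lambda^-(y)$ and $T^-(y)$ from $a^-$ as in (1). Since $a_y\le a^-\le a$,
$$\Lambda(y)\le\Lambda^-(y)\le\ell(y).$$
In particular, $a^-$ and $a$ are positive above $s_0$. Dominated convergence gives $a^-(s)=E[T^-(Y)\mathbf 1\{Y>s_0\}\mid S=s]$.

Apply (2) with $z=-\infty$. As $\alpha_L\ge a$,
$$q\ \ge\ \lim_L W(\Lambda_L(-\infty))\ \ge\ \kappa\Pr(a(S)>0)\ \ge\ q .$$
Since $a$ is nondecreasing, this proves (a). It also shows that $E[1/a(S)]=\infty$.

If $\theta=0$, then $T(Y)=a(S)$ vanishes when $Y<s_0$. Suppose that $\theta>0$ and $T(y)>0$ for some $y<s_0$. Then $a$ is bounded away from zero on $[s_0-\delta,1]\cap[0,1]$ for some $\delta>0$. This contradicts (a) if $s_0>0$, and contradicts $E[1/a(S)]=\infty$ if $s_0=0$. So in all cases
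$$W(\Lambda(s_0+))=\kappa E\big[T(Y)\mathbf 1\{Y>s_0\}/a(S)\big]=\kappa\Pr(S>s_0)=q,$$
which completes (b).

If $\theta=0$, the same integration over $(y,1]$ gives $W(\Lambda(y))=\kappa\Pr(S>y)$. So $\Lambda=\Lambda^-=\ell$ above $s_0$, and (c) follows.

Now let $\theta>0$, and put $R=T/T^-\ge1$ on $(s_0,1]$. We have
$$\log R(y)=\int_{\Lambda(y)}^{\Lambda^-(y)}(-V'/V).$$
The integrand is the hazard rate of a gamma distribution with shape $q\ge1$, so it is positive and nondecreasing. Both $\Lambda$ and $\Lambda^--\Lambda$ are nonincreasing in $y$. Hence $R$ is nonincreasing. Since $Y\le S$, it follows that $a(s)\ge R(s)a^-(s)$. Splitting the expectation in (1) at any signal $y_1>s_0$ gives
$$\Lambda(y)\le \Lambda^-(y)/R(y_1)+\kappa/a(y_1)\qquad\text{for all }y>s_0.\tag{3}$$

Suppose that $R(y_1)>1$ for some $y_1$. By (3) and (b), $\Lambda^--\Lambda\to\infty$ as $y\downarrow s_0$, so $R\to\infty$. We may therefore choose $y_1$ with $R(y_1)\ge4$.

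Below, $c_1$ and $C$ denote positive constants whose values may change. We have
$$c_1(y-s_0)\le q-W(\ell(y))\le Ce^{-\ell(y)/2},$$
so $\ell(y)\le-2\log(y-s_0)+C$. Then (3) yields $T(y)\ge e^{-\Lambda(y)}\ge c_1(y-s_0)^{1/2}$. The density bounds on $\xi$ give
$$a(s)\ge c_1(s-s_0)^{3/2},\qquad \Pr(Y>s_0\mid S=s)\le C(s-s_0).$$
Therefore $\Lambda(s_0+)\le C\int_{s_0}^1(s-s_0)^{-1/2}ds<\infty$, contradicting (b). So $R\equiv1$, which proves (c). ∎

### B.2 The short graph

From now on we condition on the prior utilities and on a schedule satisfying the conclusion of Proposition 1.

Call an interview *regular* if neither party is in $Z$. Both parties to a regular interview are full, since other agents have cutoff $-1$. Only $o(nk)$ interviews are irregular, and any matching uses only $o(n)$ of them.

A doctor with a free slot interviews with every hospital that has a free slot. So either all doctors are full, or all but $k$ hospitals are. In both cases $|G|$ is of order $nk$. It follows that the number $M$ of full hospitals is of order $n$, and that there are $(\kappa+o(1))M$ full doctors. By Markov's inequality, all but $o(n)$ full agents are *typical*, meaning that a fraction $1-o(1)$ of their interviews are regular.

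Hospital $h$ ranks doctors by the *score*
$$y_{hd}=\frac{u_h(d)-t_h}{\sigma\rho}+s_d-\theta(1-\xi_{hd}).$$
The first term is uniformly $o(1)$ on regular interviews. Call an interview *eligible* if its score exceeds $z$. For finite $L$, the *short graph* joins each full doctor with $s_d>z$ to her $L$ highest-ranked eligible hospitals, or to all of them if there are fewer. We mark its edges with their scores and their ranks on the doctor's full list.

Its limit is the following random tree. A doctor with signal $s>z$ has an infinite list of independent scores, distributed as $Y$ given $S=s$. She has one edge for each of the first $L$ scores above $z$. Consider a hospital, and set aside the edge by which it was reached. For each $i\le L$, it is the $i$-th edge of an independent Poisson number of doctors, with mean $\kappa\Pr(S>z)$. Their signals are independent copies of $S$ given $S>z$.

**Lemma 2.** *Fix $z$, a finite $L$, a radius and $\delta>0$. Draw a root uniformly from a given set of at least $\delta n$ full doctors, or of at least $\delta n$ full hospitals. Its marked neighborhood in the short graph converges in distribution to that of the tree. Two independent roots have asymptotically independent neighborhoods.*

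*Proof.* With Gumbel shocks, a doctor's list is sampled without replacement, with weights $e^{u_d(h)/\sigma}$. These weights differ by a factor of at most $e^{1/\sigma}$, and by at most $e^{\varepsilon_n/\sigma}$ on regular interviews. Since $k\to\infty$, any fixed number of initial entries of a typical doctor are within $o(1)$, in total variation, of independent uniform draws from her interviews.

Consider the *ideal* graph in which every full doctor draws her entries in this way, with scores distributed as in the tree. The two graphs can be coupled so that, apart from an expected $o(n)$ doctors, they have the same edges, with scores that differ by $o(1)$.

Explore the ideal graph from the root. The expected number of paths of a given length from any given agent is $O(1)$. So that agent is reached with probability $O(1/n)$, and atypical full agents are avoided with probability tending to one. So are hospitals that are not full, because a typical doctor draws an irregular interview with probability $o(1)$.

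A typical hospital has $(1-o(1))k'$ full interviewees. Independently, each draws it as her $i$-th edge with probability $\Pr(S>z)/k$. This gives the Poisson limit. Each step meets a previously seen agent with probability $O(1/k)$, so the exploration converges to the tree. The same argument applies to two roots.

Finally, neighborhood sizes at twice the radius are tight. Hence altering $o(n)$ edges affects the neighborhoods of only $o(n)$ roots, and the conclusion passes to the short graph. ∎

Scores at a hospital of the tree are almost surely distinct. So Lemma 2 gives a law of large numbers for any property determined by ranks and score comparisons within a fixed radius.

### B.3 An upper bound on availability

We use the fixed-point description of stability due to Adachi (2000) and Fleiner (2003). A *$z$-solution* gives each interview two labels in $\{0,1\}$, called $P$ (proposal) and $A$ (availability), that obey two rules.

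- (P) $P(d,h)=1$ if and only if $A(d,h')=0$ for every $h'$ that $d$ ranks above $h$.
- (A) $A(d,h)=1$ if and only if $y_{hd}>z$ and fewer than $q$ doctors $d'$ with $y_{hd'}>y_{hd}$ have $P(d',h)=1$.

Call an interview *held* if $A=P=1$. A doctor has at most one held interview. A hospital holds its $q$ best eligible proposals, or all of them if there are fewer. So rule (A) is unchanged if we count only held proposals, or any set of proposals that contains them.

A stable matching $\mu$ gives a $(-\infty)$-solution. Set $P(d,h)=1$ when $d$ has no partner above $h$, and $A_\mu(d,h)=1$ when $h$ has fewer than $q$ partners above $d$. Both rules follow from the absence of blocking pairs. A doctor's partner is her highest-ranked available hospital.

Applying (P) and then (A) preserves order. Iterating these rules from $A_\mu$, with standard $z$, produces a decreasing sequence. Hence
$$\text{for every stable }\mu\text{ there is a $z$-solution with }A\le A_\mu.\tag{4}$$

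Now apply the rules within the short graph only. Start from $A^0\equiv1$, obtain $P^j$ from $A^j$, and obtain $A^{j+1}$ from $P^j$. The sequence $A^j$ decreases. Every eligible interview that a doctor ranks above one of her short edges is itself a short edge. So, by induction, every $z$-solution satisfies
$$A\le A^j\quad\text{and}\quad P\ge P^j\qquad\text{on the short graph.}\tag{5}$$

On the tree, $A^j(d,h)$ depends only on $y_{hd}$ and on the part of the tree beyond $h$. So, given a doctor's signal $s$, her labels $A^j$ are independent. If each has mean $\alpha(s)$, she proposes on her $i$-th edge with probability $(1-\alpha(s))^{i-1}$. By Poisson thinning, the number of proposals above $y$ at a hospital is then Poisson with mean $\Lambda^\alpha(y)$. By induction, $A^j$ has conditional mean $(\Gamma_L^j1)(s)$.

### B.4 A lower bound on availability

**Lemma 3.** *Fix $z\in(s_0,1)$, $r\ge1$ and $\gamma>0$. With probability tending to one, in every $z$-solution, at least a fraction $E[a_z(S)]-\gamma$ of full doctors have $A=1$ at the $r$-th hospital on their list.*

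*Proof.* Write $\ell=\ell(z)$ and $v=V(\ell)\in(0,1)$. Take $L\ge r$. Since $\alpha_L\ge v$, equation (2) gives $W(\Lambda_L(z))\ge W(\ell)-\kappa(1-v)^L$.

On the tree, the number of $P^j$-proposals at a hospital is Poisson, with a mean that increases to $\Lambda_L(z)$. Choose $j=j(L)$ so that this mean, $\lambda_L$, satisfies
$$W(\ell)-2\kappa(1-v)^L\le W(\lambda_L)\le W(\ell).$$

Call a set *negligible* if, with probability tending to one and uniformly over $z$-solutions, its size is at most $\delta_Ln$, where $\delta_L$ falls faster than every power of $1/L$. On the tree, a ball of fixed radius has size at most a fixed power of $L$, except with a probability that falls faster than every power of $1/L$. Apply this at twice a given distance. It shows that the short edges within that distance of a negligible set also form a negligible set.

*Step 1: Few hospitals are bad.* A held interview of a doctor who is not full, or whose signal is at most $z$, is either irregular or involves a signal within $o(1)$ of $z$. There are $o(n)$ of these. So at most $(W(\ell)+o(1))M$ interviews are held.

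By (5), a hospital with $N$ proposals under $P^j$ holds at least $\min\{q,N\}$ interviews. Over full hospitals these minima add up to $(W(\lambda_L)+o(1))M$. Call a hospital *overfilled* if it holds more than its minimum. Comparing the two totals shows that overfilled hospitals are negligible.

Call a short edge $(d,h)$ *slack* if fewer than $q$ doctors other than $d$ propose to $h$ under $P^j$. On the tree, a doctor's edges are slack independently, each with probability $V(\lambda_L)\ge v$.

Suppose that $d$ has slack edges to $h'$ and $h''$, with $h'$ ranked higher. Then $A^j(d,h')\ge A^{j+1}(d,h')=1$, so $P^j(d,h'')=0$. Thus $h''$ has fewer than $q$ proposals under $P^j$. Unless $h''$ is overfilled, it holds fewer than $q$ interviews, and so $A(d,h'')=1$.

Consider a full doctor with signal above $z$ whose held interview is not a short edge. All her $L$ short edges have $A=0$. So she has at most one slack edge, or is adjacent to an overfilled hospital. Both sets of doctors are negligible. Call a hospital *bad* if it is overfilled or holds an interview outside the short graph. We have shown that bad hospitals are negligible.

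*Step 2: An upper bound on proposals.* On the short graph, put $\bar P^0(d,h)=1$ when fewer than two of $d$'s edges above $h$ are slack. Obtain $\underline A^i$ from $\bar P^i$ by rule (A). Let $\bar P^{i+1}$ be the minimum of $\bar P^i$ and the labeling obtained from $\underline A^i$ by rule (P).

By Step 1, $P\le\bar P^0$ for every doctor with no bad neighbor. If $h$ is not bad and $P\le\bar P^i$ on its short edges, then $A\ge\underline A^i$ on those edges, because all its held interviews are short edges. By induction, $P\le\bar P^i$ on all edges at distance more than $2i+2$ from the bad hospitals. So, for fixed $I$,
$$P^j\le P\le\bar P^I\qquad\text{outside a negligible set of short edges.}\tag{6}$$

*Step 3: The two bounds nearly agree.* On the tree, $\bar P^i(d,h)$ depends only on the side of the edge that contains $d$. So the number of $\bar P^i$-proposals at a hospital is Poisson. Its mean $\bar\lambda_i$ is nonincreasing in $i$. The expected position of a second slack edge is at most $2/v$, so $\bar\lambda_0\le2\kappa/v$. Hence $\bar\lambda_i-\bar\lambda_{i+1}\le2\kappa/(vI)$ for some $i<I$.

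There are $(W(\bar\lambda_i)+o(1))M$ edges with $\bar P^i=\underline A^i=1$. Each doctor has at most one of them with $\bar P^{i+1}=1$. Counting these edges from the doctors' side gives
$$W(\bar\lambda_I)\le W(\bar\lambda_i)\le\kappa\Pr(S>z)+\bar\lambda_i-\bar\lambda_{i+1}\le W(\ell)+\frac{2\kappa}{vI}.$$
This bound does not depend on $L$. So we can choose $I$ large, and then $L$ large, to make $\bar\lambda_I-\lambda_L$ as small as we wish.

The labelings $\bar P^I$ and $P^j$ have $(\bar\lambda_I+o(1))M$ and $(\lambda_L+o(1))M$ proposals. Fix $\gamma'>0$. By (6), we can arrange that all but $\gamma'n$ hospitals are not bad and have $P=P^j$ on all their short edges. At these hospitals $A=A^{j+1}$ on the short edges.

By Lemma 2 with no standard, the number of full doctors who list a full hospital $r$-th is asymptotically Poisson with mean $\kappa$. So, for small $\gamma'$, the remaining hospitals are listed $r$-th by at most a fraction $\gamma/2$ of full doctors. This choice of $\gamma'$ does not depend on $I$ or $L$.

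Finally, the $r$-th entry of a doctor with signal $s$ is eligible with limiting probability $\Pr(Y>z\mid S=s)$. It is then a short edge, and it has $A^{j+1}=1$ with limiting probability $(\Gamma_L^{j+1}1)(s)\ge\alpha_\infty(s)$. The product of these probabilities is at least $a_z(s)$. ∎

### B.5 Completing the proof

Fix $r$ and $\gamma>0$. By Lemma 1, choose $z>s_0$ with $E[a_z(S)]\ge E[a(S)]-\gamma$. By (4) and Lemma 3, with probability tending to one, every stable $\mu$ has the following property. At each rank $i\le r$, at least a fraction $E[a(S)]-2\gamma$ of full doctors have $A_\mu=1$.

Now use the short graph with no standard. Choose $L\ge r$ and $j$ so that $\alpha=\Gamma_L^j1$ satisfies $E[\alpha(S)-a(S)]\le\gamma$. Recall that $\alpha\ge a$. By (5), $A_\mu\le A^j$. Comparing frequencies shows that $A_\mu=A^j$ on the first $r$ entries of all but a fraction $3r\gamma+o(1)$ of full doctors.

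On the tree, a doctor's labels $A^j$ are independent with mean $\alpha(s)$. Let $\gamma\to0$. The fraction of full doctors with reported rank $r$ then converges in probability to
$$E\big[a(S)(1-a(S))^{r-1}\big]=(q/\kappa)\,p_r,$$
uniformly over stable $\mu$. By Lemma 2, the same holds within any given set of at least $\varepsilon n$ full doctors.

By Lemma 1(a), $\sum_rp_r=1$. The number of matched doctors is at most $qM+o(n)$, which is $q/\kappa+o(1)$ times the number of full doctors. So, for large $r$, all but an arbitrarily small fraction of matched doctors are full and have reported rank at most $r$. This proves part 1 and the statement about groups.

For part 2, take the doctor-optimal and hospital-optimal stable matchings. Each agrees with $A^j$ on the first $r$ entries of almost all full doctors, and each matches few doctors in any other way. So the two matchings differ for fewer than $\varepsilon n$ doctors. A doctor with the same outcome in both has that outcome in every stable matching. ∎

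## Appendix C. Proof of Proposition 3

Let $\rho>0$. By Lemma 1(b), $\Lambda$ decreases continuously from $\infty$ to $0$ on $(s_0,1]$. Integrating $T^2$ against $-d\Lambda$ gives
$$\int_0^\infty V^2=\kappa E\big[\mathbf 1\{S>s_0\}\,T(Y)^2/a(S)\big].$$

The left side is the expected minimum of two independent gamma variables with shape $q$ and unit scale. Their sum has mean $2q$, and it is independent of the first variable's share $\beta$, which is $\mathrm{Beta}(q,q)$. So the left side equals $q(1-E|2\beta-1|)$. Direct integration gives $E|2\beta-1|=\binom{2q}{q}4^{-q}$. Dividing by $q=\kappa\Pr(S>s_0)$ yields
$$p_1=\bar p_q-E\!\left[\frac{\operatorname{Var}(T(Y)\mid S)}{a(S)}\ \Big|\ S>s_0\right].\tag{7}$$

*Part 1.* If $\rho=1$, the variance in (7) vanishes. The proof of Lemma 1 gives $a(s)=V(\ell(s))$ for $s>s_0$. For $q=1$ we have $V=1-W$, so $a(s)=1-\kappa\Pr(S>s)$. Given $S>s_0$, the variable $a(S)$ is therefore uniform on $[0,1]$. Hence
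$$p_r=\int_0^1x(1-x)^{r-1}dx=\frac1{r(r+1)}.$$

*Part 2.* Lemma 1(a) gives $p_1>0$. For signals in $(s_0,s_0+\theta)$, the variable $T(Y)$ is zero with positive probability and positive with positive probability. So (7) gives $p_1<\bar p_q$.

Let $T_1(y)=V(\ell(y))$ for $y>s_0$, and $T_1(y)=0$ otherwise. This function is continuous and nondecreasing, and it does not depend on $\rho$. By Lemma 1(b), $a(s)\ge T_1(s-\theta)$. Therefore $p_1\ge E[T_1(S-\theta)\mid S>s_0]$. By part 1, this bound tends to $\bar p_q$ as $\theta\to0$.

*Part 3.* For $\rho=0$, take $Y=\xi$ and $y_{hd}=(u_h(d)-t_h)/\sigma+\xi_{hd}$. With $z=-\infty$, equation (2), Lemma 2 and inequality (5) hold with the same proofs.

Each $\alpha_L$ is now a constant. Suppose that $\alpha_L\ge\delta>0$ for all $L$. Then the left side of (2) is at most $W(\kappa/\delta)<q$, while the right side tends to $\kappa\ge q$. So $\alpha_L\to0$. By (5), only $o(n)$ doctors have reported rank at most $r$ in any stable matching.

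On the other hand, stability requires every interview to involve a matched doctor or a hospital with at least one match. So at least $|G|/(k+k')$ doctors are matched, and this number is of order $n$. ∎
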